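# Weighted restricted 2-matching with cycle lengths modulo a power of two

Claude

*Autonomous unpublished manuscript*

**Abstract** The restricted 2-matching problem asks for a cheapest cover of the nodes of a graph by disjoint doubled edges and allowed odd cycles. When cycles are allowed according to their length, polynomial algorithms have been known if finitely many lengths are allowed or finitely many are forbidden. We solve the problem for every collection of allowed cycles described by polynomials of bounded degree over GF(2). The algorithm is randomized. It finds an optimum in polynomial time for polynomially bounded integer costs, and gives a fully polynomial approximation scheme for arbitrary non-negative costs. This covers every fixed set of lengths that is eventually periodic modulo a power of two, as well as restrictions by edge labels in a fixed abelian 2-group. The modulus four already contains the shortest even cycle problem for digraphs. For all other eventually periodic sets of lengths we prove that the generating polynomial behind the algorithm cannot be evaluated in polynomial time unless NP = RP. The optimization problem for these sets remains open.

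**Keywords** 2-matching · Nice cycle · Congruence constraint · Pfaffian · Randomized algorithm

**Mathematics Subject Classification** 05C70 · 90C27 · 68W20

## 1 Introduction

Restricted 2-matchings lie between perfect matchings and travelling salesman tours, and the basic question about them is which restrictions can be handled in polynomial time. Pap [18] gave a polyhedral description for arbitrary restrictions. He also gave algorithms for two cases, which are those known to be tractable without weights: the allowed cycles can be listed, or only short cycles are forbidden. In both cases one guesses a piece of a cycle that certifies it is allowed, and completes the piece by a matching computation.

A congruence on the length has no short certificate of this kind, since it depends on every edge of the cycle. In this paper we give an algebraic criterion for tractability which includes all congruences modulo a fixed power of two. Earlier work is reviewed in Sects. 1.2 and 1.3, and the results are stated in Sect. 1.4.

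### 1.1 Notation

A graph $G=(V,E)$ may have loops and parallel edges, and $n=|V|$. A *cycle* is the edge set of a connected 2-regular subgraph, so a loop is an odd cycle. A cycle $C$ is *nice* if $G-V(C)$ has a perfect matching. We write $\chi_F$ for the incidence vector of $F\subseteq E$, and $\delta(U)$ for the set of edges with exactly one end in $U\subseteq V$.

A *perfect 2-matching* is a vector $x\in\{0,1,2\}^E$ of degree two at every node, loops being counted twice. Note that $x(E)=n$. The edges of value 2 are *doubled*, and the edges of value 1 form the *cycles of $x$*. Given a collection $\mathcal H$ of odd cycles, $x$ is a *perfect $\mathcal H$-matching* if all its cycles belong to $\mathcal H$. Its cost under $c\in\mathbb R^E$ is $cx$.

For a set $L$ of odd positive integers, $\mathcal H_L$ consists of the cycles with length in $L$. A positive integer $m$ is an *eventual period* of $L$ if, for some $k$, we have $\ell\in L\Leftrightarrow\ell+m\in L$ for all $\ell>k$.

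**Definition 1** Polynomials $q_1,\dots,q_s$ over GF(2) in variables $z_g$ ($g\in E$) *describe* $\mathcal H$ if an odd cycle $C$ belongs to $\mathcal H$ exactly when $q_i(\chi_C)=1$ for some $i$.

We take the polynomials to be multilinear and given by their monomials.

### 1.2 Known weighted results

The case $\mathcal H=\emptyset$ is Edmonds' weighted matching problem [11]. Cornuéjols and Pulleyblank [9] solved the case in which triangles are forbidden, and Anshelevich and Karagiozova [2] studied a problem on edges and triples under a related cost condition. The general result is the following.

**Theorem 1** (Pap [18]) *Fix $k$. A minimum cost perfect $\mathcal H$-matching can be found in strongly polynomial time if $\mathcal H$ contains every odd cycle longer than $k$, or if $\mathcal H$ can be listed in polynomial time.*

The problem changes if edges may not be doubled. Then forbidding a single length other than 3 and 4 makes it NP-hard [13]. The weighted triangle-free case of that problem was solved recently by Mömke [16].

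### 1.3 Known unweighted results

A graph is *factor-critical* if a perfect matching remains after deleting any one node. The next theorem combines results from [7–10].

**Theorem 2** (Cornuéjols, Hartvigsen, Pulleyblank) *A graph $G$ has a perfect $\mathcal H$-matching if and only if, for every $X\subseteq V$, at most $|X|$ components of $G-X$ are factor-critical and have no nice cycle in $\mathcal H$.*

The difficulty therefore lies in finding an allowed nice cycle. For $\mathcal H_L$ this was known to be polynomial when $L$ is finite or contains all but finitely many odd numbers. We know of no earlier polynomial algorithm, deterministic or randomized, for a set $L$ that allows infinitely many odd lengths and forbids infinitely many.

Congruences have been studied for cycles that need not be nice; see the survey [1]. In undirected graphs a cycle of given length modulo a fixed number can be found in polynomial time, by a theorem of Liu and Yoo [14]. In digraphs, finding a cycle of length $r$ modulo $m$ is NP-hard whenever $m\ge3$ and $0<r<m$ [3]. In particular, it is NP-hard to find a cycle of length 2 modulo 8 that alternates with respect to a *given* perfect matching. The even cycle problem for digraphs is equivalent to Pólya's permanent problem [21], and was solved by Robertson, Seymour and Thomas [19] and McCuaig [15]. Björklund, Husfeldt and Kaski [5] found a randomized algorithm for a shortest even cycle.

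### 1.4 Summary of the main results and methods

The main result is the following.

**Theorem 3** *Fix $d$. Suppose we are given a graph $G$, polynomials of degree at most $d$ describing $\mathcal H$, and edge costs $c$. There are randomized algorithms which, with probability at least $3/4$, either report correctly that there is no perfect $\mathcal H$-matching, or find one as follows.*

1. *If $c$ is integer and $|c_g|\le W$ for all $g$, its cost is minimum. The running time is polynomial in the input size and $W$.*
2. *If $c$ is rational and non-negative, its cost is at most $1+\varepsilon$ times the minimum, for a given $\varepsilon>0$. The running time is polynomial in the input size and $1/\varepsilon$.*

In particular, the existence problem is in RP. We obtain the following cases.

**Theorem 4** *The conclusions of Theorem 3 hold for*

1. *$\mathcal H=\mathcal H_L$, where $L$ is fixed and some power of two is an eventual period of $L$;*
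2. *$\mathcal H=\{C\text{ odd}:\sum_{g\in C}\gamma(g)\in A\}$, where $\Gamma$ is a fixed finite abelian 2-group, and $\gamma:E\to\Gamma$ and $A\subseteq\Gamma$ are part of the input.*

The algorithm rests on evaluating a generating polynomial. For an edge $e$, let $X_e$ be the set of perfect 2-matchings $x$ that have exactly one cycle $C(x)$, where $C(x)$ is odd and contains $e$. With indeterminates $a_g$ and $a^x=\prod_g a_g^{x_g}$, put
$$\Phi_L(G,e)=\sum_{x\in X_e,\ |C(x)|\in L}a^x .$$
Among eventually periodic sets of lengths we determine exactly when this polynomial can be evaluated efficiently.

**Theorem 5** *Let $L$ be a fixed set with an eventual period. If some eventual period of $L$ is a power of two, then $\Phi_L$ can be evaluated in polynomial time over finite fields of characteristic two. Otherwise this is impossible unless* NP = RP.

Unlike Theorem 1, our algorithms are randomized and are not strongly polynomial. Theorem 5 concerns evaluation only. We do not know whether the existence problem is tractable when the period has an odd factor.

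The proof of Theorem 3 has two parts. In Sect. 3 we optimize over 2-matchings with one cycle. That cycles cancel in pairs in characteristic two is known from Björklund, Husfeldt and Taslaman [6] and Wahlström [22], and the parity of exponents was exploited by Eiben, Koana and Wahlström [12]. The algorithms of [4, 5], and the randomized recognition of Pfaffian graphs by Pant and Singh [17], are related in spirit. What we add is that any polynomial of bounded degree can be applied to the surviving cycle while the doubled edges are ignored, and that congruences modulo $2^j$ are such polynomials.

In Sect. 4 we reduce the general problem to the one-cycle problem. The idea of this reduction is Pap's [18]. His subproblems carry the dual multiplicities as weights. We give a self-contained version in which they keep the original costs, with a short proof of the key lemma in Sect. 7.

## 2 Collections of bounded degree

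**Lemma 1** *Let $\Gamma=\mathbb Z_{m_1}\times\dots\times\mathbb Z_{m_r}$, where each $m_i$ is a power of two, and let $d=\sum_i(m_i-1)$. For $\gamma:E\to\Gamma$ and $A\subseteq\Gamma$ there is a polynomial $q$ of degree at most $d$ such that $q(\chi_F)=1$ if and only if $\sum_{g\in F}\gamma(g)\in A$. For fixed $\Gamma$ it can be computed in polynomial time.*

*Proof* Let $R$ be the group algebra of $\Gamma$ over GF(2), with basis $\{[\beta]:\beta\in\Gamma\}$. Let $t_i\in R$ correspond to a generator of the $i$th factor, and put $u_i=t_i+1$. Since $m_i$ is a power of two, $u_i^{m_i}=t_i^{m_i}+1=0$. Hence any product of more than $d$ elements of the ideal $(u_1,\dots,u_r)$ is zero.

This ideal contains $[\beta]+1$ for every $\beta$. Therefore
$$\prod_{g\in E}\bigl(1+z_g([\gamma(g)]+1)\bigr)\in R[z]$$
has degree at most $d$, and can be expanded in polynomial time. Its value at $\chi_F$ is $[\sum_{g\in F}\gamma(g)]$. Let $q$ be the sum of its coordinates at the basis elements $[\beta]$ with $\beta\in A$. □

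**Lemma 2** *Let $m\ge 2$ be a power of two, and suppose that $\ell\in L\Leftrightarrow\ell+m\in L$ for all $\ell>k$. Then $\mathcal H_L$ is described by one polynomial of degree at most $\max\{m-1,k\}$. For fixed $L$ it can be computed in polynomial time.*

*Proof* Lemma 1, with $\Gamma=\mathbb Z_m$ and all labels equal to 1, gives a polynomial that is correct on the odd cycles longer than $k$. For each odd cycle $C'$ on which it is wrong, add the monomial $\prod_{g\in C'}z_g$. No cycle properly contains another, so this changes the value on $C'$ and on no other cycle. □

Restrictions can be combined. A union of two collections is described by joining the two lists, and an intersection by taking pairwise products. The cycles with at least $k$ edges in a given set are described by monomials of degree $k$. To permit uncovered nodes, add a loop $g$ at each node and put $z_g$ on the list.

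## 3 The one-cycle problem

The *one-cycle problem* is to find a cheapest perfect $\mathcal H$-matching among those with exactly one cycle.

All polynomials in this section are in characteristic two. For $U\subseteq V$, let $P(U)$ be the sum of $a^N=\prod_{g\in N}a_g$ over the perfect matchings $N$ of $G[U]$. Consider the symmetric $U\times U$ matrix with zero diagonal whose entry $(u,v)$ is the sum of $a_g$ over the edges joining $u$ and $v$. As signs play no role, $P(U)$ is its Pfaffian and $P(U)^2$ is its determinant. Square roots in a finite field of characteristic two are unique and easy to compute, so $P(U)$ can be evaluated in polynomial time.

For $v\in V$ and $T\subseteq E$, let $P_v^T$ be the sum of $a^N$ over the perfect matchings $N$ of $G-v$ that contain $T$. Thus $P_v^T=a^TP(V-v-V(T))$ if $T$ is a matching of $G-v$, and $P_v^T=0$ otherwise.

**Lemma 3** *Let $e=uv$ be an edge, possibly a loop. Let $S\subseteq E$ and $S'=S\setminus\{e\}$. Then*
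$$\sum_{x\in X_e,\ S\subseteq C(x)}a^x=a_e\sum_{T\subseteq S'}P_u^T\,P_v^{S'\setminus T}.\tag{1}$$

*Proof* Let $N$ and $N'$ be perfect matchings of $G-u$ and $G-v$. Neither contains $e$, and $x=\chi_{\{e\}}+\chi_N+\chi_{N'}$ is a perfect 2-matching. The symmetric difference of $N$ and $N'$ consists of even cycles and, if $u\ne v$, a $u$–$v$ path of even length. So $x$ has exactly one odd cycle, which contains $e$, and some number $\ell\ge0$ of even cycles.

Conversely, every such $x$ arises from exactly $2^\ell$ pairs $(N,N')$. Indeed, the doubled edges belong to both matchings, the path can be divided between them in one way, and each even cycle in two ways.

On the right-hand side of (1), the pair $(N,N')$ contributes
$$a^x\prod_{g\in S'}\bigl(\chi_N(g)+\chi_{N'}(g)\bigr)=a^x\prod_{g\in S'}x_g .$$
This depends only on $x$, so the terms with $\ell>0$ cancel. For $x\in X_e$, the product is odd exactly when $S'\subseteq C(x)$. □

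For a multilinear polynomial $q$, define
$$\Psi_{e,q}=\sum_{x\in X_e}q(\chi_{C(x)})\,a^x .$$
This is the sum of (1) over the sets $S$ that index the monomials of $q$. Hence, if $q$ has bounded degree, $\Psi_{e,q}$ is an explicit sum of polynomially many terms $a_eP_u^TP_v^{T'}$.

**Proposition 1** *Fix $d$. Suppose $\mathcal H$ is described by polynomials $q_1,\dots,q_s$ of degree at most $d$, and the costs are integers of absolute value at most $W$. The one-cycle problem can be solved with error probability at most $\rho$ in time polynomial in the input size, $W$ and $1/\rho$.*

*Proof* Take a field $\mathbb F$ of characteristic two and of polynomial size greater than $\max\{nW,\ n(|E|+1)/\rho\}$. Substitute $a_g=\alpha_g\tau^{c_g+W}$. Since $x(E)=n$, the coefficient of $\tau^{b+nW}$ in $\Psi_{e,q_i}$ is the sum of $\alpha^x$ over the $x\in X_e$ with $cx=b$ and $q_i(\chi_{C(x)})=1$. Distinct vectors give distinct monomials, each of degree $n$. The optimum is therefore the least $b$ for which one of these coefficients, over all $e$ and $i$, is a non-zero polynomial in $\alpha$.

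Choose $\alpha\in\mathbb F^E$ uniformly at random. Each $P_v^T$ becomes a polynomial in $\tau$ of degree at most $nW$, which we compute by interpolation. Then (1) gives all the polynomials $\Psi_{e,q_i}$. The least $b$ with a non-zero coefficient is never below the optimum. By the Schwartz–Zippel lemma [20], it equals the optimum with probability at least $1-n/|\mathbb F|$.

To find a solution, go through the edges and delete each one whose deletion leaves the optimum unchanged, using a new $\alpha$ for every test. If all $|E|+1$ computations are correct, then every remaining edge is used by every optimal solution of the remaining graph. These edges are thus the support of an optimal solution, and they determine it. □

## 4 The primal–dual method

In this section $\mathcal H$ is arbitrary and the costs are real. For use in Sect. 7 we charge an extra amount $\eta\ge0$ for each cycle:
$$\operatorname{cost}(x)=cx+\eta\cdot(\text{number of cycles of }x).$$
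The algorithm of Theorem 3 uses $\eta=0$. Let $h(U)$ be the minimum cost of a perfect $\mathcal H$-matching of $G[U]$, with $h(U)=\infty$ if there is none.

**Definition 2** Let $\mathcal L$ be a laminar family of odd subsets of $V$ that contains all singletons, and let $y\in\mathbb R^{\mathcal L}$. The pair $(\mathcal L,y)$ is a *nest* if the following hold.

1. $y_B\ge0$ whenever $|B|>1$.
2. Every edge $g$ other than a loop has non-negative *slack* $c_g-\sum_{B:\,g\in\delta(B)}y_B$. If the slack is zero, $g$ is *tight*.
3. If $B\in\mathcal L$ and $|B|>1$, then the maximal members properly contained in $B$, called its *children*, have a cyclic order in which consecutive children are joined by a tight edge. These edges form the *ring* of $B$.

Put $Y(B)=\sum_{A\in\mathcal L,\,A\subseteq B}y_A$ and $y(\mathcal L)=\sum_{A\in\mathcal L}y_A$. The nest is *feasible* if $2Y(B)\le h(B)$ for all $B\in\mathcal L$.

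The number of children of a set is odd. The members contained in $B$ form a nest of $G[B]$, and the tight edges inside $B$ connect $B$.

**Lemma 4** *Let $v\in B\in\mathcal L$. Then $G[B]-v$ has a perfect matching $N_{B,v}$ of tight edges with the following property. For each member $A\subseteq B$, it has exactly one edge in $\delta(A)$ if $v\notin A$, and none if $v\in A$. In particular,*
$$c(N_{B,v})=\sum_{A\subseteq B,\ v\notin A}y_A.\tag{2}$$

*Proof* Use induction on $|B|$. Match the children that do not contain $v$ in consecutive pairs by edges of the ring. In each child, take the matching that misses $v$ or the end of the chosen ring edge, respectively. Equation (2) follows because all the edges are tight. □

Given a perfect $\mathcal H$-matching $x$, call a member $B$ *closed* if $x(\delta(B))=0$. In this case the restriction $x|_B$ is a perfect $\mathcal H$-matching of $G[B]$.

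**Lemma 5** *Let $B_1,\dots,B_r$ be the maximal closed members of a nest, and let $\kappa$ be the number of cycles of $x$ outside them. Then*
$$\operatorname{cost}(x)\ \ge\ 2y(\mathcal L)+\sum_{i=1}^r\bigl(\operatorname{cost}(x|_{B_i})-2Y(B_i)\bigr)+\eta\kappa.\tag{3}$$
*In particular, $h(V)\ge2y(\mathcal L)$ for every feasible nest.*

*Proof* Let $x^\circ$ be the part of $x$ outside the sets $B_i$. It contains no loop, since a loop makes a singleton closed. Hence $cx^\circ\ge\sum_Ay_A\,x^\circ(\delta(A))$.

If $A$ is contained in some $B_i$, then $x^\circ(\delta(A))=0$. Otherwise, laminarity gives $x^\circ(\delta(A))=x(\delta(A))$. This number is positive because $A$ is not closed, and even because all degrees are even. It equals 2 if $A$ is a singleton. Thus $cx^\circ\ge2y(\mathcal L)-2\sum_iY(B_i)$, which gives (3). □

The procedure below is Edmonds' algorithm with the additional bounds $2Y(B)\le h(B)$. Call the maximal members of $\mathcal L$ *top sets*. We maintain a feasible nest and a set $M$ of tight edges that is a matching on the top sets. A top set is *full* if $2Y(B)=h(B)$, and *deficient* if it is neither full nor covered by $M$. Initially $M$ is empty, $\mathcal L$ consists of the singletons, and $y_{\{v\}}=-W$, where $W\ge\max_g|c_g|$.

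A *phase* chooses a deficient set as root and grows an $M$-alternating tree of tight edges on the top sets. Sets at even distance from the root are *outer*, and the other sets of the tree are *inner*. The phase repeats the first applicable step.

(a) An outer set $B$ is full. Exchange the edges in and out of $M$ along the path from the root to $B$, and end the phase.

(b) A tight edge joins an outer set to a top set $A$ outside the tree. If $M$ does not cover $A$, augment along the path from the root to $A$ and end the phase. Otherwise add $A$ and its partner in $M$ to the tree.

(c) A tight edge joins two outer sets. It closes an odd cycle of top sets. Add their union $B$ to $\mathcal L$ as an outer set with $y_B=0$, and remove the edges inside $B$ from $M$.

(d) An inner set $A$ has $|A|>1$ and $y_A=0$. Delete $A$ from $\mathcal L$. Let $A'$ be the child met by the tree edge towards the root, and $A''$ the child met by $M$. Add to $M$ the ring edges that match the children other than $A''$. In the tree, replace $A$ by the even path of the ring from $A'$ to $A''$.

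(e) Add $\Delta$ to $y_B$ for the outer sets and subtract $\Delta$ for the inner sets. Here $\Delta$ is the minimum of:

- the slacks of the edges between an outer set and a top set outside the tree;
- half the slacks of the edges between two outer sets;
- the values $y_A$ of the inner sets with $|A|>1$;
- the values $h(B)/2-Y(B)$ of the outer sets.

If $\Delta=\infty$, stop and report that there is no perfect $\mathcal H$-matching.

**Proposition 2** *The procedure stops after $O(n^2)$ steps. Either it reports correctly that $h(V)=\infty$, or it yields a minimum cost perfect $\mathcal H$-matching and a feasible nest with $2y(\mathcal L)=h(V)$. It needs $h(B)$, and a solution attaining this value, only for $O(n^2)$ sets $B$, each a member of a feasible nest.*

*Proof* In step (c), Lemma 5 applied to $G[B]$ and the members properly contained in $B$ gives $2Y(B)\le h(B)$. In step (e), the edges of the tree, of $M$ and of the rings stay tight, and the choice of $\Delta$ preserves all inequalities. So the nest stays feasible. There is one more outer set than inner set, so step (e) increases $y(\mathcal L)$ by $\Delta$. If $\Delta=\infty$, then $h(V)=\infty$ by Lemma 5.

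An uncovered top set other than the root is never in the tree, so it stays full if it was full. Hence each completed phase decreases the number of deficient sets, and there are at most $n$ phases.

Within a phase, a node of an outer set remains in an outer set. So the tree is extended by (b) at most $n$ times. The sets created by (c) are not deleted in the same phase, so by laminarity (c) and (d) each occur at most $n$ times. After (e), another step applies. Thus a phase has $O(n)$ steps.

Suppose that no deficient set is left. For each edge $uv\in M$, joining top sets $A\ni u$ and $B\ni v$, double $uv$ and the edges of $N_{A,u}$ and $N_{B,v}$. By (2) and tightness, this costs $2Y(A)+2Y(B)$. Every other top set $B$ is full, and we cover it at cost $h(B)=2Y(B)$. The total is $2y(\mathcal L)$, which is minimum by Lemma 5. □

The values $h(B)$ are supplied by the following lemma. It corresponds to Lemma 8 of [18], and its proof is postponed to Sect. 7.

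**Lemma 6** *If $B$ is a member of a feasible nest and $h(B)<\infty$, then $h(B)$ is attained by a perfect $\mathcal H$-matching of $G[B]$ with exactly one cycle.*

## 5 Running time and approximation

*Proof of Theorem 3* For part 1, let $W$ be a positive integer and run the procedure with $\eta=0$. By Lemma 6, each required value $h(B)$ is the optimum of the one-cycle problem in $G[B]$. We solve these problems by Proposition 1, with $\rho$ a sufficiently small multiple of $n^{-2}$. All answers are then correct with probability at least $3/4$. We abort if the time bound for a correct run is exceeded, and we check that any returned vector is a perfect $\mathcal H$-matching.

It remains to bound the size of the numbers. We claim that $y$ stays half-integer. Put $\pi(v)=\sum_{A\ni v}y_A$, so that the slack of an edge $uv$ is
$$c_{uv}-\pi(u)-\pi(v)+2\sum_{A\ni u,v}y_A.\tag{4}$$
If $y$ is half-integer and $uv$ is tight, then $\pi(u)-\pi(v)$ is an integer. The nodes in the sets of the tree are connected by tight edges. Hence every edge between two outer sets has integer slack, and $\Delta$ is half-integer, proving the claim.

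Moreover, $y(\mathcal L)$ starts at $-nW$ and grows by $\Delta$ in step (e). By Lemma 5 we may report infeasibility as soon as $2y(\mathcal L)>nW$. So all numbers are polynomially bounded in $n$ and $W$.

For part 2, let $x^*$ be optimal, and let $\beta$ be the largest cost of an edge in its support. Thus $\beta\le cx^*$. We try all values of $\beta$ and return the cheapest solution found. Delete the edges of cost greater than $\beta$. If $\beta=0$, apply part 1 directly. Otherwise apply it to $c'_g=\lfloor nc_g/(\varepsilon\beta)\rfloor\le n/\varepsilon$. For the correct $\beta$, an optimum $x$ for $c'$ satisfies
$$cx\le\frac{\varepsilon\beta}{n}(c'x+n)\le\frac{\varepsilon\beta}{n}\,c'x^*+\varepsilon\beta\le(1+\varepsilon)\,cx^*. \qquad\square$$

*Proof of Theorem 4* Apply Theorem 3 to the polynomials of Lemmas 2 and 1, respectively. □

## 6 Complexity considerations

The modulus in Theorem 4 cannot be part of the input unless NP = RP. Indeed, let $n$ be odd, let $m>n$ be a power of two, and allow only the lengths congruent to $n$ modulo $m$. Then the perfect $\mathcal H$-matchings are the Hamiltonian cycles.

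Next we show that the modulus four contains the problems solved in [5, 15, 19]. We use the standard correspondence between digraphs and bipartite graphs [21]. Let $D$ be a loopless digraph with non-negative arc costs. Form a bipartite graph $G$ with an edge $v^+v^-$ of cost zero for each node $v$, and an edge $u^+v^-$ for each arc $uv$, with the cost of that arc. Let $G_w$ arise by subdividing $w^+w^-$ into two edges of cost zero.

**Proposition 3** *Let $L=\{\ell:\ell\equiv1\pmod4\}$. The minimum cost of an even directed cycle of $D$ equals the minimum, over all $w$, of the cost of a perfect $\mathcal H_L$-matching of $G_w$.*

*Proof* A directed cycle of length $2i$ through $w$ gives a cycle of length $4i+1$ in $G_w$. Doubling $v^+v^-$ for the remaining nodes gives a perfect $\mathcal H_L$-matching of the same cost.

Conversely, $G_w$ has an odd number of nodes, and all its odd cycles pass through the subdividing node. So a perfect $\mathcal H_L$-matching $x$ has exactly one cycle, of length $4i+1$, say. After suppressing the subdividing node, $x$ is the sum of two perfect matchings of $G$ that differ in a cycle of length $4i$. Viewed as permutations of $V(D)$, they have opposite signs. The odd one has a cycle of even length, and this is a directed cycle of $D$ of cost at most $cx$. □

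*Proof of Theorem 5* If a power of two is an eventual period, then $\Phi_L(G,e)=\Psi_{e,q}$ for the polynomial $q$ of Lemma 2, and we evaluate it by (1).

Suppose now that no power of two is an eventual period. Let $\lambda_i=1$ if $2i+1\in L$, and $\lambda_i=0$ otherwise. Choose $i_0$ such that $(\lambda_{i_0+i})_{i\ge0}$ is periodic. The shifts of this sequence span a finite-dimensional space over the algebraic closure of GF(2), on which the shift operator $\sigma$ is invertible.

If all eigenvalues of $\sigma$ were 1, then $\sigma^{2^j}-1=(\sigma-1)^{2^j}=0$ for some $j$, and $2^{j+1}$ would be an eventual period of $L$. So there is an eigenvalue $\omega\notin\{0,1\}$. Its eigenvector is a geometric sequence. Thus there are finitely many constants $b_j$, in a fixed finite field containing $\omega$, such that
$$\sum_jb_j\lambda_{i_0+j+i}=\omega^i\qquad\text{for all }i\ge0.$$

Let $e$ be an edge other than a loop, and set $a_e=1$. Replace $e$ by a path with $2(i_0+j)+1$ edges, all with $a$-value 1. Call the resulting graph $G_j$, and let $e_j$ be an edge of the path. Then
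$$\sum_jb_j\Phi_L(G_j,e_j)=\sum_{x\in X_e}\omega^{(|C(x)|-1)/2}a^x=:\Omega(G,e).$$
So an algorithm for $\Phi_L$ also evaluates $\Omega$.

It is NP-complete to decide whether a simple graph $G$ with an odd number $n$ of nodes has a Hamiltonian cycle through a given edge $e$. Give non-zero values $a_g$ to the edges $g\ne e$. Construct $G'$ by adding, parallel to each $g\ne e$, a path of three edges with values $1,\ a_g^{-1},\ 1$.

A perfect 2-matching takes the values $(0,2,0)$, $(1,1,1)$ or $(2,0,2)$ on this path. So the path acts as a second copy of $g$, used 0, 1 or 2 times. Compared with $g$, it makes the cycle longer by two edges. After taking out the factor $a_g^{-2}$, its three states therefore contribute $1$, $\omega a_g$ and $a_g^2$ to $\Omega(G',e)$. The two copies are never both used, as they would form a cycle that avoids $e$.

Now group the terms by the corresponding 2-matching of $G$. Each edge $g\ne e$ of its cycle contributes $(1+\omega)a_g$, and each doubled edge contributes $a_g^2+a_g^2=0$. Hence
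$$\Omega(G',e)=\omega^{(n-1)/2}(1+\omega)^{n-1}\Bigl(\prod_{g\ne e}a_g^{-2}\Bigr)\sum_Ca^{C\setminus\{e\}},$$
where $C$ ranges over the Hamiltonian cycles of $G$ through $e$. Choose the $a_g$ at random among the non-zero elements of an extension field with more than $4n$ elements. The value is zero if there is no such cycle, and otherwise it is non-zero with probability at least $3/4$. This gives NP = RP. □

## 7 Proof of Lemma 6

By passing to $G[B]$, we may assume $B=V$. It suffices to treat $\eta>0$. Indeed, a nest that is feasible for $\eta=0$ is feasible for every $\eta>0$. Since there are finitely many 2-matchings, an optimum for a sufficiently small $\eta>0$ is also optimal for $\eta=0$.

Fix $\eta>0$. We use induction on $|V|$, for all cost vectors at once. Let $x$ be optimal, and put $\xi=\operatorname{cost}(x)$. As $|V|$ is odd, $x$ has a cycle. We may assume that it has at least two, so $|V|>1$.

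Let $K$ be the node set of one cycle of $x$. For $t\ge0$, put $c^t=c+t\chi_{\delta(K)}$. Then $x$ is optimal for every $c^t$, with the same cost $\xi$. Call a nest *optimal for $t$* if it is a feasible nest for $c^t$ and $2y(\mathcal L)=\xi$. Define
$$I=\{t\ge0:\text{some nest optimal for }t\text{ has }V\in\mathcal L\},$$
$$J=\{t\ge0:\text{some nest optimal for }t\text{ has }V\notin\mathcal L\}.$$

**Proposition 4** *The sets $I$ and $J$ intersect.*

*Proof* By Proposition 2, $I\cup J=[0,\infty)$. Raising $y_V$ in the given nest shows that $0\in I$.

Both sets are closed. To see this, fix $\mathcal L$ and its rings. The bound on $Y(B)$ amounts to one linear inequality in $(t,y)$ for each perfect $\mathcal H$-matching of $G[B]$. The other conditions for optimality are linear as well. So $I$ and $J$ are finite unions of projections of polyhedra.

Next we show that $I$ is bounded. Let $(\mathcal L,y)$ be optimal for $t$, with $V\in\mathcal L$, and let $\pi(v)=\sum_{A\ni v}y_A$. By (2),
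$$\pi(v)=\xi/2-c^t(N_{V,v}).\tag{5}$$
Since $c^t\ge c$, this has an upper bound independent of $t$. By (4), every tight edge satisfies
$$c^t_{uv}\le\pi(u)+\pi(v)-2y_V.\tag{6}$$
The tight edges connect $V$, so one of them lies in $\delta(K)$. For this edge, (6) bounds $t$.

All numbers greater than $\max I$ belong to the closed set $J$. Hence $\max I\in J$. □

Fix $t\in I\cap J$, and use the costs $c^t$ from now on. Let $(\mathcal L,y)$ and $(\mathcal L',y')$ be optimal for $t$, with $V\in\mathcal L$ and $V\notin\mathcal L'$. Let $\pi$ and $\pi'$ be the corresponding functions on the nodes.

**Proposition 5** *We have $y_V=0$.*

*Proof* Let $v\in V$, and let $N=N_{V,v}$ be the matching given by the first nest. It has at least one edge leaving each odd set that avoids $v$. It has exactly one edge at each node other than $v$, and none at $v$. The slack inequalities of the second nest therefore give
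$$c^t(N)\ge\sum_{A\in\mathcal L'}y'_A\,|N\cap\delta(A)|\ge\xi/2-\pi'(v).$$
Together with (5), this shows $\pi'(v)\ge\pi(v)$.

The family $\mathcal L'$ has at least two top sets. So some edge $uv$ that is tight for the first nest joins two top sets of the second. For this edge,
$$\pi(u)+\pi(v)\le\pi'(u)+\pi'(v)\le c^t_{uv}\le\pi(u)+\pi(v)-2y_V,$$
where the last inequality is (6). Since $y_V\ge0$, the claim follows. □

*Proof of Lemma 6* By Proposition 5, deleting $V$ from $\mathcal L$ leaves a nest that is optimal for $t$. Apply (3) to this nest and $x$. All terms after $2y(\mathcal L)=\xi$ are non-negative, so they all vanish. As $\eta>0$, every cycle of $x$ lies in a closed member. In particular, there is a maximal closed member $B'\ne V$, and it satisfies $h(B')=2Y(B')$.

By induction, $G[B']$ has a perfect $\mathcal H$-matching $x'$ with one cycle and cost $2Y(B')$. Choose $v\in B'$. The matching $N_{V,v}$ has no edge in $\delta(B')$, so its part $N'$ outside $B'$ is a perfect matching of $G-B'$. By Lemma 4,
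$$c^t(N')=\sum_{A\in\mathcal L,\ A\cap B'=\emptyset}y_A\le Y(V)-Y(B'),$$
since the members properly containing $B'$ have non-negative values.

Thus $x'+2\chi_{N'}$ is a perfect $\mathcal H$-matching of $G$ with exactly one cycle, and its cost under $c^t$ is at most $2Y(V)=\xi$. Its cost under $c\le c^t$ is no larger, so it is optimal. □
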